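# Diluting Correlation via Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe correlated i.i.d. sequences. With no communication and no common randomness, they must produce as many i.i.d. samples of a target pair as possible, with vanishing error in total variation. We characterize the best rate, up to a bounded amount of common information per source mode, for jointly Gaussian sources and targets of any finite dimensions with canonical correlations below one. Give a mode with correlation $\rho$ the *level* $\operatorname{artanh}\rho$. A conversion is possible if the target levels are weakly majorized by the source levels lowered by $3$ nats, and only if they are weakly majorized by the source levels raised by $1.2$ nats. For scalar pairs with source level $c$ and target level $0<c'\le c$, the rate lies between $(c-3)/c'$ and $c/c'$. These bounds are informative for strongly correlated sources. We also treat Gaussian and symmetric binary sources whose correlation tends to one. For every dependent finite target with full support, the rate is then asymptotic to the ratio of Wyner's common informations. The maps that attain these rates are strictly nonlinear Gaussian random fields.

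## I. Preliminaries

A random codebook lets two terminals stretch a short common string into a long sequence of correlated pairs [1]. The construction is brittle: if the two inputs differ in one position, the terminals select independent codewords. Nor can the terminals first repair their inputs, since a source without a common part yields no common bits [2], [3].

Building on ideas of Sourlas [4] and Fyodorov [5], Bereyhi *et al.* [6], [7] proposed Gaussian random fields as wiretap encoders. They argued by the replica method that a strictly nonlinear field, driven above a critical rate, hides its input as a random codebook would. A field is also a polynomial of fixed degree, so it maps nearby inputs to nearby codewords. This study combines the two properties to stretch randomness that is only imperfectly shared.

### A. Contributions and Related Work

Our main result determines which Gaussian conversions are possible, up to a universal number of nats per source mode. The criterion is weak majorization, similar in form to Nielsen's criterion for entanglement [8]. Our second result shows that, for finite targets with full support, Wyner's rate is recovered as the noise in a Gaussian or binary common source vanishes.

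The rate problem is stated in general by Kamath and Anantharam [9]; see also the surveys [10], [11]. Wyner [1] solved it for perfectly correlated sources, and Gács and Körner [2] for perfectly correlated targets. Much of the later work asks whether *one* target sample can be made from unlimited source samples [3], [9], [12]–[14]. Conversion at unit rate is studied in [15], and rates under an additional security requirement in [16]. The ratio of common informations is a natural upper bound on the rate. We know of no published scheme that approaches it at rates above one for a source without a common part.

Several tools are borrowed. The use of strictly nonlinear fields comes from [6], although none of its replica predictions is assumed. Our analysis is a soft-covering argument [1], [17]. It uses a truncated second moment of the kind applied to spiked tensors in [18], where the exponent $u/(1+u)$ of Lemma 3 also appears. The converse adapts Wyner's argument, the common-randomness tradeoff of [19], and the entropy-power argument of [20]. Proposition 3 is in the spirit of the spectral bounds of [21].

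### B. Notation

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. As in [6], $\langle\mathbf u;\mathbf v\rangle=\mathbf u^{\mathsf T}\mathbf v/K$ for $\mathbf u,\mathbf v\in\mathbb R^K$. Logarithms are natural, $[x]^+=\max\{x,0\}$, and TV stands for total variation distance.

A *standard pair at level* $c\in[0,\infty)$ is a centered Gaussian pair with unit variances and correlation $\tanh c$. The variance of its sum is $e^{2c}$ times that of its difference. The terminals can lower a level by adding private noise and rescaling.

### C. Gaussian Random Fields

**Definition 1:** A *pure field of degree* $\lambda$ is the random map $\mathcal V:\mathbb R^K\to\mathbb R^N$ with entries
$$\mathcal V_n(\mathbf u)=K^{-\lambda/2}\,\mathbf g_n^{\mathsf T}\mathbf u^{\otimes\lambda},$$
where the $\mathbf g_n\in\mathbb R^{K^\lambda}$ are independent standard Gaussian vectors.

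The entries are independent, and $\mathbb E\{\mathcal V_n(\mathbf u)\mathcal V_n(\mathbf v)\}=\langle\mathbf u;\mathbf v\rangle^\lambda$. The field is *strictly nonlinear* if $\lambda\ge3$.

## II. Statement of Main Results

Let $(\mathbf x_1,\mathbf x_2)$ consist of $K$ i.i.d. samples of a source law $P$. Terminal $\ell\in\{1,2\}$ computes a sequence $\mathbf y_\ell$ of length $N$ from $\mathbf x_\ell$ and its own private randomness.

### A. Simulation Rate and Common Information

For a target law $Q$, the *simulation rate* $R(P\to Q)$ is the supremum of all $R$ for which such maps exist with $N/K\to R$ and with the TV between the law of $(\mathbf y_1,\mathbf y_2)$ and $Q^N$ tending to zero.

Wyner's common information $C(Q)$ is the infimum of $I(y_1,y_2;w)$ over all $w$ that make $y_1$ and $y_2$ conditionally independent. For a standard pair it equals the level [22].

By local linear maps, two jointly Gaussian vectors with canonical correlations below one are equivalent to a list of independent standard pairs, called *modes*, together with private components. We describe such a law by the positive levels of its modes.

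### B. Dilution via Gaussian Random Fields

The scheme acts on a scalar source with correlation $\rho<1$. This is either a standard Gaussian pair or a pair of uniform $\pm1$ symbols. Put
$$\eta=\frac{1-\rho}{1+\rho},$$
and assume $\eta\le1/100$. For a Gaussian source at level $c$, we have $\eta=e^{-2c}$.

A *block* of length $N$ and integer degree $\lambda$, with $3\le\lambda\le1/(10\eta)$, is generated as follows.

1. Terminal $\ell$ forms $\mathbf u_\ell=\sqrt K\,\mathbf x_\ell/\|\mathbf x_\ell\|$.

2. Let $\mu=\lceil1/\log(1/\rho)\rceil$ and $\omega=\lambda\rho^\lambda/(\mu\rho^\mu)$. Using independent pure fields $\mathcal V$ and $\mathcal W$ of degrees $\lambda$ and $\mu$, the terminals compute
$$\mathbf a_1=\frac{\mathcal V(\mathbf u_1)+\sqrt\omega\,\mathcal W(\mathbf u_1)}{\sqrt{1+\omega}},\qquad \mathbf a_2=\frac{\mathcal V(\mathbf u_2)-\sqrt\omega\,\mathcal W(\mathbf u_2)}{\sqrt{1+\omega}}.$$

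3. Each pair $(a_{1n},a_{2n})$ passes through a fixed memoryless *test channel*. This channel adds $\sigma(z_{1n},z_{2n})$, where $\sigma>0$ and $(z_{1n},z_{2n})$ is a fresh standard pair at some level $b\ge0$. Each terminal may then apply a local, possibly random, symbolwise map. If there is no such map, the block is called *Gaussian*.

For $b=0$ the noise is private, and for $b>0$ it is taken from other source samples. Several blocks may share the input $(\mathbf u_1,\mathbf u_2)$, with independent fields and noise. The fields are random only for the analysis, and one realization is fixed at the end.

### C. The Main Results

For source levels $c_1\ge\dots\ge c_d>0$ and target levels $c'_1\ge\dots\ge c'_{d'}>0$, define
$$R_\Delta=\inf_{0\le t<c_1'}\ \frac{\sum_{i=1}^d[c_i+\Delta-t]^+}{\sum_{j=1}^{d'}[c'_j-t]^+}.$$

**Result 1:** *Let $P$ and $Q$ be jointly Gaussian with these finite levels, where $d,d'\ge1$. Then*
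$$R_{-3}\ \le\ R(P\to Q)\ \le\ \min\left\{R_{6/5},\ \frac{\sum_ic_i}{\sum_jc'_j}\right\}.\tag{1}$$
*In particular, for scalar pairs with $0<c'\le c$,*
$$\frac{c-3}{c'}\ \le\ R(P\to Q)\ \le\ \frac{c}{c'}.\tag{2}$$

**Result 2:** *Let $Q$ be a fixed law on a finite product alphabet that has full support and is not a product law.*

*(a) If $P_c$ is the standard Gaussian pair at level $c$, then $R(P_c\to Q)/c\to1/C(Q)$ as $c\to\infty$.*

*(b) If $P_\rho$ is a pair of uniform $\pm1$ symbols with correlation $\rho$, then $R(P_\rho\to Q)\to\log2/C(Q)$ as $\rho\uparrow1$.*

Both results are proved in Section V. We add some comments on their scope.

- At unit rate, $R_\Delta\ge1$ says that the target levels are weakly majorized by the numbers $[c_i+\Delta]^+$. The constants depend on neither the dimensions nor the correlations. No loss is charged per target mode, so the target may consist of arbitrarily many weak modes.

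- The lower bound in (1) is zero unless $c_1\ge c_1'+3$, which requires a source correlation above $0.995$. When $c_1>c_1'+3$, comparing numerators gives
$$\frac{R_{6/5}}{R_{-3}}\le1+\frac{4.2\,d}{c_1-c_1'-3}.$$
Hence $R(P\to Q)/R_0\to1$ whenever $d$ is fixed and $c_1-c_1'\to\infty$.

- Modes must be processed jointly. Levels $(23,13)$ can be converted into levels $(15,15)$ at unit rate. Separately, the first mode gives at most $23/15$ pairs at level $15$. The second gives none, since local maps cannot raise the maximal correlation [3].

- Some loss is unavoidable. By Proposition 3, the constant $3$ in (2) cannot be replaced by any number below $\frac12\log2$.

- Result 2 needs full support. If two symbols of positive probability never occur together under $Q$, reverse hypercontractivity rules out even one target sample for every $\rho<1$; see [9].

## III. Asymptotics of the Scheme

In this section we study one block. All parameters are fixed, $K\to\infty$, and $N=O(K)$.

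### A. Correlation of the Codewords

Given the input, the pairs $(a_{1n},a_{2n})$ are i.i.d. Gaussian with unit variances and correlation $\hat r=\varphi(\hat\rho)$, where
$$\hat\rho=\langle\mathbf u_1;\mathbf u_2\rangle,\qquad\varphi(x)=\frac{x^\lambda-\omega x^\mu}{1+\omega}.$$
We call $r=\varphi(\rho)$ the *nominal correlation*.

**Lemma 1:** *We have $\varphi'(\rho)=0$, $\mu>\lambda$, $0<r\le\rho^\lambda$, and*
$$\frac{1-r}{1+r}\le5\lambda\eta.\tag{3}$$

*Proof:* The choice of $\omega$ gives $\varphi'(\rho)=0$. Let $\zeta=\log(1/\rho)=2\operatorname{artanh}\eta\le2.01\eta$. Then $\mu\ge1/\zeta>\lambda$, and so $r=\rho^\lambda(1-\lambda/\mu)/(1+\omega)$ lies in $(0,\rho^\lambda]$. Finally,
$$\frac{1-r}{1+r}\le\frac{1-\rho^\lambda}{1+\rho^\lambda}+\frac\lambda\mu\,\frac{\rho^\lambda}{1+\rho^\lambda}\,(1+\rho^{-\mu})\le\frac{\lambda\zeta}2\left(2+e^{1+\zeta}\right)\le5\lambda\eta.\qquad\blacksquare$$

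The identity $\varphi'(\rho)=0$ is the purpose of the second field. Without it, $\hat r$ would fluctuate on the scale $K^{-1/2}$, which a linear number of output samples can detect.

We now make two simplifications. Each changes the output law by $o(1)$ in TV, on average over the fields.

First, we condition the input on the event $|\hat\rho-\rho|\le K^{-1/3}$, whose probability tends to one. The conditioned law is still invariant under joint rotations in the Gaussian case, and under joint sign changes in the binary case. By Lemma 1, we now have $\hat r-r=O(K^{-2/3})$.

Second, we define $\boldsymbol\xi_n=(\xi_{n,+},\xi_{n,-})$ by
$$\xi_{n,\pm}=\frac{a_{1n}\pm a_{2n}}{\sqrt{2(1\pm\hat r)}}.$$
Given the input, these are i.i.d. standard Gaussian vectors. For the analysis, we feed the test channel with the pair whose sum and difference are $\sqrt{2(1\pm r)}\,\xi_{n,\pm}$. The expected squared change of the whole codeword is $O(N(\hat r-r)^2)=O(K^{-1/3})$. Since the test channel starts by adding nonsingular Gaussian noise, the expected relative entropy between the two conditional output laws is of the same order. Pinsker's inequality justifies the replacement.

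The *nominal law* of the block is the output law of the test channel for a standard input pair with correlation $r$. We write $I<\infty$ for the mutual information between that input pair and the output pair.

### B. Overlap of Two Inputs

Let $(\tilde{\mathbf u}_1,\tilde{\mathbf u}_2)$ be an independent copy of the input. Let $\tilde{\boldsymbol\xi}_n$ be computed from it with the *same* fields. Given both inputs, the pairs $(\boldsymbol\xi_n,\tilde{\boldsymbol\xi}_n)$ are i.i.d. and jointly Gaussian, with a $2\times2$ cross-covariance $\mathbf U$. Define
$$\Lambda(x)=\begin{cases}-\frac12\log(1-x^2)&\text{for the Gaussian source},\\[2pt] \frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)&\text{for the binary source}.\end{cases}$$
In both cases $\Lambda(x)\ge x^2/2$ on $[0,1]$.

**Lemma 2:** *Choose the overlap $m$ and the function $u$ in one of the following ways.*

*(a) For the Gaussian source, $m$ is the cosine of the smallest angle between the planes $\Pi=\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$ and $\tilde\Pi=\operatorname{span}\{\tilde{\mathbf u}_1,\tilde{\mathbf u}_2\}$, and $u(x)=x^\lambda$.*

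*(b) For either source, $m=\max_{k,\ell}|\langle\mathbf u_k;\tilde{\mathbf u}_\ell\rangle|$ and $u(x)=\min\{1,3x^\lambda/(1-r)\}$.*

*Then $\|\mathbf U\|\le u(m)$ for large $K$. Moreover, for $0<x<1$,*
$$\Pr\{m\ge x\}\le8e^{-Kx^2/16},\qquad\limsup_{K\to\infty}\frac1K\log\Pr\{m\ge x\}\le-\Lambda(x).\tag{4}$$

*Proof:* For independent uniform vectors on the sphere of radius $\sqrt K$, or on the cube, the normalized inner product has absolute value at least $x$ with probability at most $2e^{-(K-1)\Lambda(x)}$. This is the spherical cap bound or the Chernoff bound, respectively.

In case (b), a union bound gives (4). Each covariance between $a_{kn}$ and $\tilde a_{\ell n}$ is at most $m^\lambda$ in absolute value, so their matrix has norm at most $2m^\lambda$. Passing to $\boldsymbol\xi_n$ and $\tilde{\boldsymbol\xi}_n$ multiplies this norm by at most $(1+o(1))/(1-r)$.

In case (a), the entries of $\boldsymbol\xi_n$ are inner products of the field coefficients with two orthonormal vectors in $\Pi^{\otimes\lambda}\oplus\Pi^{\otimes\mu}$, and likewise for $\tilde{\boldsymbol\xi}_n$. The product of the projections onto $\Pi$ and $\tilde\Pi$ has norm $m$. Its tensor powers have norms $m^\lambda$ and $m^\mu\le m^\lambda$, so $\|\mathbf U\|\le m^\lambda$.

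For the tails in case (a), take the Gram–Schmidt bases of the two planes. Any fixed unit combination of either basis is uniform on the unit sphere. The overlap is at most twice the largest absolute inner product between the two bases, which gives the first bound in (4). For fixed $\epsilon$-nets of the two unit circles, the overlap exceeds the largest inner product of net points by at most $2\epsilon$. A union bound followed by $\epsilon\downarrow0$ gives the second bound. $\blacksquare$

### C. A Truncated Second Moment

Let $q(y|\boldsymbol\xi)$ be the density of the output pair given $\boldsymbol\xi$, relative to the nominal law. For fixed outputs $y_1,\dots,y_N$ and $\delta>0$, set
$$L=\prod_{n=1}^Nq(y_n|\boldsymbol\xi_n),\qquad L_\delta=L\cdot\mathbb 1\{L\le e^{N(I+\delta)}\}.$$
Define $\tilde L$ and $\tilde L_\delta$ in the same way from $\tilde{\boldsymbol\xi}_n$.

**Lemma 3:** *Fix both inputs and suppose $\|\mathbf U\|\le u\le1$. With the expectation taken over the fields,*
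$$\mathbb E\{L_\delta\tilde L_\delta\}\le\exp\{N(G(u)+2\delta u)\}.\tag{5}$$
*For any block one may take*
$$G(u)=\frac{2u}{1+u}\,I.\tag{6}$$
*For a Gaussian block one may instead take*
$$G(u)=\frac12\sum_\pm\log\frac{1+s_\pm}{1+s_\pm\frac{1-u}{1+u}},\qquad s_\pm=\frac{1\pm r}{\sigma^2(1\pm\tanh b)}.\tag{7}$$

*Proof:* We use Nelson's hypercontractivity theorem [23] in the following form. If two standard Gaussian vectors are jointly Gaussian with cross-covariance of norm at most $u$, then functions $F$ of the first and $\tilde F$ of the second satisfy $\mathbb E\{F\tilde F\}\le\|F\|_{1+u}\|\tilde F\|_{1+u}$. Since $\mathbb E\{L\}=1$, we have $\mathbb E\{L_\delta^{1+u}\}\le e^{uN(I+\delta)}$. This proves (5) with (6).

For a Gaussian block, pass to normalized sums and differences. The test channel becomes $\mathbf y=\mathbf S^{1/2}\boldsymbol\xi+\mathbf z$, where $\mathbf S=\operatorname{diag}(s_+,s_-)$ and $\mathbf z$ is standard Gaussian. Thus $e^{2I}=\det(\mathbf I+\mathbf S)$ and
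$$q(\mathbf y|\boldsymbol\xi)=\exp\left\{I-\tfrac12\|\mathbf y-\mathbf S^{1/2}\boldsymbol\xi\|^2+\tfrac12\mathbf y^{\mathsf T}(\mathbf I+\mathbf S)^{-1}\mathbf y\right\}.$$
With $\beta=1/(1+u)$, the truncation gives
$$L_\delta\tilde L_\delta\le e^{2(1-\beta)N(I+\delta)}(L\tilde L)^\beta.\tag{8}$$
Let $\boldsymbol\Xi$ be the $4\times4$ covariance of $(\mathbf S^{1/2}\boldsymbol\xi,\mathbf S^{1/2}\tilde{\boldsymbol\xi})$, and let $\bar{\mathbf y}=(\mathbf y,\mathbf y)$. Gaussian integration yields
$$\mathbb E\{q(\mathbf y|\boldsymbol\xi)^\beta q(\mathbf y|\tilde{\boldsymbol\xi})^\beta\}=\frac{\exp\{2\beta I+\beta\mathbf y^{\mathsf T}(\mathbf I+\mathbf S)^{-1}\mathbf y-\frac\beta2\bar{\mathbf y}^{\mathsf T}(\mathbf I+\beta\boldsymbol\Xi)^{-1}\bar{\mathbf y}\}}{\det(\mathbf I+\beta\boldsymbol\Xi)^{1/2}}.$$
Because $\beta\boldsymbol\Xi\preceq\operatorname{diag}(\mathbf S,\mathbf S)$, the two quadratic terms have a nonpositive sum.

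To bound the determinant, put $d_\pm=\beta s_\pm/(1+\beta s_\pm)$, $\mathbf D=\operatorname{diag}(d_+,d_-)$ and $\mathbf B=\mathbf D^{1/2}\mathbf U\mathbf D^{1/2}$. Then
$$\det(\mathbf I+\beta\boldsymbol\Xi)=\det(\mathbf I+\beta\mathbf S)^2\det(\mathbf I-\mathbf B^{\mathsf T}\mathbf B).$$
We have $\|\mathbf B\|\le u\max d_\pm$ and $|\det\mathbf B|\le u^2d_+d_-$. Hence the singular values of $\mathbf B$ are weakly log-majorized by $(ud_+,ud_-)$. The function $-\log(1-e^{2t})$ is convex and increasing for $t<0$, so
$$\det(\mathbf I+\beta\boldsymbol\Xi)\ge\prod_\pm(1+\beta s_\pm)^2(1-u^2d_\pm^2)=\prod_\pm(1+s_\pm)\left(1+s_\pm\frac{1-u}{1+u}\right).$$
Multiplying over the $N$ coordinates and using (8) proves (5) with (7). $\blacksquare$

## IV. The "Nothing" Phase

### A. A Sufficient Condition

We now show that, under an explicit condition, the joint output of the two terminals looks i.i.d. even to an observer who knows the fields. This is a rigorous two-terminal counterpart of the "nothing" phase predicted in [6]. We do not claim that the condition is sharp.

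**Proposition 1:** *Consider finitely many blocks with a common input, lengths $N_j$ with $N_j/K\to n_j\in(0,\infty)$, and nominal laws $Q_j$. Take the functions $u_j$ from the same part of Lemma 2, and $G_j$ from Lemma 3. Suppose that*
$$\sum_jn_jG_j(u_j(x))<\Lambda(x)\qquad\text{for all }0<x\le1.\tag{9}$$
*Then there are realizations of the fields for which the joint output law is within $o(1)$ of $\prod_jQ_j^{N_j}$ in TV.*

*Proof:* Given the fields, the output has density $Z=\mathbb E_{\mathbf u}\{\prod_jL_j\}$ relative to $\prod_jQ_j^{N_j}$. Let $Z_\delta=\mathbb E_{\mathbf u}\{\prod_jL_{j,\delta}\}$, so that $Z_\delta\le Z$.

Take expectations over the fields and over independent outputs drawn from the nominal laws. Then $\mathbb E\{Z\}=1$. Also, $\mathbb E\{Z_\delta\}$ is the probability that no truncation occurs when the outputs are instead generated by the test channels. In that experiment $\log L_j$ is a sum of $N_j$ i.i.d. terms of mean $I_j$. Hence $\mathbb E\{Z_\delta\}\to1$.

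The left side of (9) is continuous, nondecreasing and $O(x^3)$, whereas $\Lambda(x)\ge x^2/2$. For some $\epsilon>0$, therefore,
$$\Gamma(x):=\sum_jn_jG_j(u_j(x))+\epsilon x^3<\Lambda(x)\qquad\text{on }(0,1].$$
For a small fixed $\delta$ and all large $K$, Lemmas 2 and 3 give
$$\mathbb E\{Z_\delta^2\}\le\mathbb E\{e^{K\Gamma(m)}\}.$$

Choose $x_0\in(0,1)$ such that $\Gamma(x)\le x^2/64$ on $[0,x_0]$. By the first bound in (4), the variables $e^{K\Gamma(m)}\mathbb 1\{m\le x_0\}$ have bounded second moments. They converge to one in probability, because $Km^3\to0$ in probability. This is where strict nonlinearity is used. Their means thus tend to one.

By compactness, there is a partition $x_0<x_1<\dots<x_M=1$ with $\Gamma(x_{i+1})<\Lambda(x_i)$ for every $i$. By the second bound in (4), each interval contributes $o(1)$. Hence $\limsup\mathbb E\{Z_\delta^2\}\le1$, and
$$\mathbb E|Z-1|\le\mathbb E\{Z-Z_\delta\}+\sqrt{\mathbb E\{(Z_\delta-1)^2\}}\to0.$$
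Undoing the simplifications of Section III-A adds $o(1)$ to the expected TV. Some realization of the fields does at least as well as this average. $\blacksquare$

### B. Averaging Two Levels

The next proposition is the only conversion needed for Result 1.

**Proposition 2:** *Fix $0\le b<\bar c$ and $0<\alpha<1$, and let $n=(1-\alpha)/\alpha$. Suppose the terminals hold $K$ standard pairs at level $\bar c+3$ and $\lfloor nK\rfloor$ standard pairs at level $b$, all independent. Then they can produce, up to $o(1)$ in TV, $K+\lfloor nK\rfloor$ independent standard pairs at level $c'=\alpha\bar c+(1-\alpha)b$.*

*Proof:* The $K$ strong pairs form the common input of two Gaussian blocks, so $\eta=e^{-2\bar c-6}$. Block 1 has length $K$ and uses private noise, at level $b_1=0$. Block 2 has length $\lfloor nK\rfloor$ and uses the weak pairs as noise, at level $b_2=b$.

*Parameters.* Define $S_1>S_2>0$ by
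$$1+S_1=e^{2\bar c+1/2},\qquad1+S_2=e^{2(\bar c-b)+1/4}.$$
Note that $\eta(1+S_1)=e^{-11/2}<1/240$. For $T\in[0,1]$, let
$$F_1(T)=(1+S_1T)(1+S_2T)^{\alpha-1},\qquad F_2(T)=(1+S_2T)^\alpha.$$
Then $F_1(T)F_2(T)^n=1+S_1T$. Put $s_j=F_j(1)-1$ and $k_j=F_j'(0)/s_j$. Give block $j$ the degree $\lambda_j=\lceil8k_j\rceil$, and choose its noise amplitude $\sigma$ so that $s_{j,+}=s_j$ in (7).

For $0<|\theta|<1$, Euler's integral gives
$$\frac{(1+x)^\theta-1}{\theta x}=\mathbb E\left\{\frac1{1+\kappa x}\right\},\qquad\kappa\sim\operatorname{Beta}(1-\theta,1+\theta).$$
We also have the identity
$$F_1(T)-1=\frac{S_1}{S_2}\left[(1+S_2T)^\alpha-1\right]+\left(\frac{S_1}{S_2}-1\right)\left[1-(1+S_2T)^{\alpha-1}\right].$$
Hence there are positive measures $\nu_1,\nu_2$ on $[0,S_2]$ with
$$\frac{F_j(T)-1}T=\int\frac{\nu_j(d\kappa)}{1+\kappa T}.\tag{10}$$
It follows that $1\le k_j\le1+S_2$. Thus $8\le\lambda_j\le9k_j<9/(240\eta)$, and both degrees are admissible.

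*Output levels.* Let $r_j$ be the nominal correlation of block $j$. By (3) and (7),
$$s_{j,-}=s_je^{2b_j}\frac{1-r_j}{1+r_j}\le45\,\eta\,e^{2b_j}F_j'(0).$$
Since $F_1'(0)\le1+S_1$ and $e^{2b}F_2'(0)\le\alpha(1+S_1)$, we obtain
$$s_{1,-}\le1/4,\qquad s_{2,-}\le\alpha/4.\tag{11}$$
Twice the level of the nominal law of block $j$ equals $2b_j+\log F_j(1)-\log(1+s_{j,-})$. Moreover,
$$\log F_1(1)=2c'+\frac{1+\alpha}4,\qquad2b+\log F_2(1)=2c'+\frac\alpha4.$$
By (11), both levels are at least $c'$, so they can be lowered to exactly $c'$. It remains to verify (9), which we do with Lemma 2(a) and (7).

*Condition (9).* Call the function in (10) $\phi$. The Cauchy–Schwarz inequality gives $2\phi'^2\le\phi\phi''$, so $1/\phi$ is concave. For $f_j=(F_j-1)/s_j$, concavity gives $T/f_j(T)\ge(1-T)/k_j+T$, that is,
$$\frac{f_j(T)}{1-f_j(T)}\le k_j\frac T{1-T}.\tag{12}$$
Fix $0<x<1$, and set
$$T=\frac{1-x^8}{1+x^8},\qquad T_j=\frac{1-x^{\lambda_j}}{1+x^{\lambda_j}}.$$
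Bernoulli's inequality gives
$$\frac{T_j}{1-T_j}=\frac{x^{-\lambda_j}-1}2\ge k_j\frac{x^{-8}-1}2=k_j\frac T{1-T}.$$
Thus $T_j\ge T$, and (12) shows that $1+s_jT_j\ge F_j(T)$.

Now consider twice the left side of (9). The terms containing $s_{j,+}$ contribute at most
$$\log\frac{F_1(1)F_2(1)^n}{F_1(T)F_2(T)^n}=\log\frac{1+S_1}{1+S_1T}\le\log\frac1T.$$
For the other terms we use $\log\frac{1+s}{1+sT}\le s(1-T)$. By (11), they contribute at most
$$(s_{1,-}+ns_{2,-})(1-T)\le\tfrac12(1-T)<\log(2-T).$$
The total is therefore strictly less than
$$\log\frac{2-T}T=\log\left(1+\frac4{x^{-8}-1}\right)\le\log\left(1+\frac1{x^{-2}-1}\right)=2\Lambda(x).$$
At $x=1$, condition (9) holds because $\Lambda(1)=\infty$. Proposition 1 completes the proof. $\blacksquare$

## V. Derivation of the Main Results

### A. Proof of Achievability in Result 1

Let $\bar c_i=[c_i-3]^+$, and let $p'/p\le R_{-3}$ be a positive rational number. Regard $p$ source vectors as one source vector, and $p'$ target vectors as one target vector. Pad the two lists of levels with zeros to equal length; pairs at level zero come from private randomness. We then have
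$$\sum_j[c_j'-t]^+\le\sum_i[\bar c_i-t]^+\qquad\text{for all }t\ge0.$$
This is weak majorization. It implies [24, Chs. 2, 4, 5] that some doubly stochastic matrix $\mathbf A$ satisfies
$$c_j'\le c_j'':=\sum_iA_{ji}\bar c_i\qquad\text{for all }j.$$

Of the $K$ samples of source mode $i$, assign a fraction $A_{ji}$ to target mode $j$. Row $j$ of $\mathbf A$ lies in the polytope of probability vectors under which $\bar c$ has mean $c_j''$. It is therefore a mixture of the vertices of this polytope, and we split its samples into groups accordingly. The vertices are of two kinds.

- A vertex may be supported on one mode $i$ with $\bar c_i=c_j''$. We then lower the level of the samples to $c_j''$.
- A vertex may be supported on two modes with $\bar c_i>c_j''>\bar c_k$. We then lower mode $k$ to level $b=\bar c_k$ and apply Proposition 2, noting that $c_i=\bar c_i+3$.

Every group returns as many pairs as it receives, apart from $O(1)$ pairs lost to rounding. There are finitely many groups and they use disjoint samples, so the total error in TV vanishes. Finally, we lower each $c_j''$ to $c_j'$. This proves the lower bound in (1).

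For scalar pairs with $c-3\ge c'$, we have $R_{-3}=(c-3)/c'$. If instead $c-3<c'\le c$, lowering the level achieves rate one, which exceeds $(c-3)/c'$. This proves the lower bound in (2).

### B. Proof of the Converse in Result 1

Consider schemes with $N/K\to R>0$ and vanishing error. Each terminal can apply a maximal coupling that makes its own output exactly standard Gaussian and alters it with vanishing probability. We assume that this has been done, and denote the resulting error by $\epsilon\to0$.

The marginals now have Gaussian fourth moments. By the Cauchy–Schwarz inequality, uniformly over unit vectors $\mathbf e$,
$$\mathbb E\{(\mathbf e^{\mathsf T}\mathbf y_1)(\mathbf e^{\mathsf T}\mathbf y_2)\}=\mathbb E_{Q^N}\{(\mathbf e^{\mathsf T}\mathbf y_1)(\mathbf e^{\mathsf T}\mathbf y_2)\}+O(\sqrt\epsilon).\tag{13}$$
Below, $n$ runs over the $M=Nd'$ scalar output pairs, and $\rho_n'$ is the target correlation of pair $n$.

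*Common information.* Write each source pair of correlation $\rho$ as $x_\ell=\sqrt\rho\,w+\sqrt{1-\rho}\,z_\ell$, with independent standard Gaussian variables. Collect the common variables in $\mathbf w$. Then $I(\mathbf x_1,\mathbf x_2;\mathbf w)=K\sum_ic_i$, and the two outputs are independent given $\mathbf w$.

Fix $0<\tau<1$, and smooth the outputs with fresh private noise: $\mathbf y_\ell^\tau=\sqrt{1-\tau}\,\mathbf y_\ell+\sqrt\tau\,\mathbf z'_\ell$. The actual law and the target law share a mixture component of weight $1-\epsilon$. After smoothing, the remaining component of the actual law has entropy at least $M\log(2\pi e\tau)$. The remaining component of the target law has second moments at most $1/\epsilon$, and so has entropy at most $M\log(2\pi e/\epsilon)$. The entropy of a two-component mixture exceeds the average entropy of its components by an amount in $[0,\log2]$. Therefore
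$$h(\mathbf y_1^\tau,\mathbf y_2^\tau)\ge\sum_n\log\left(2\pi e\sqrt{1-(1-\tau)^2\rho_n'^2}\right)-o(K).$$

Let $D_{\ell n}=\mathbb E\{\operatorname{Var}(y^\tau_{\ell n}|\mathbf w)\}$. Conditional independence and (13) give
$$(1-\tau)\rho_n'-o(1)\le\sqrt{(1-D_{1n})(1-D_{2n})}\le1-\sqrt{D_{1n}D_{2n}}.$$
Also $h(\mathbf y_1^\tau,\mathbf y_2^\tau|\mathbf w)\le\sum_n\log(2\pi e\sqrt{D_{1n}D_{2n}})$. Combining these bounds with data processing, we get
$$K\sum_ic_i\ge I(\mathbf y_1^\tau,\mathbf y_2^\tau;\mathbf w)\ge\sum_n\operatorname{artanh}\big((1-\tau)\rho_n'\big)-o(K).$$
Letting $K\to\infty$ and then $\tau\downarrow0$ yields
$$R\sum_jc_j'\le\sum_ic_i.\tag{14}$$

*Levels above a threshold.* Fix $\nu\ge1$. Let $v_n=\sqrt{\gamma_n}\,y_{1n}+z_n$, with fresh standard Gaussian noise and constants $\gamma_n\ge0$ chosen below. We bound
$$J=\nu I(\mathbf v;\mathbf x_2)-(\nu-1)I(\mathbf v;\mathbf x_1)$$
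from both sides.

Index the scalar source pairs by $k$, and let $A_k=(\mathbf v,x_{1,1},\dots,x_{1,k-1})$. Since $\mathbf v-\mathbf x_1-\mathbf x_2$ is a Markov chain, so is $A_k-x_{1k}-x_{2k}$, and
$$I(\mathbf v;\mathbf x_1)=\sum_kI(A_k;x_{1k}),\qquad I(\mathbf v;\mathbf x_2)\le\sum_kI(A_k;x_{2k}).$$
For a pair with correlation $\rho$, put $\kappa=1-\rho^2$ and define $\gamma$ by $2I(A_k;x_{1k})=\log(1+\gamma)$. The conditional entropy power inequality gives $2I(A_k;x_{2k})\le\log\frac{1+\gamma}{1+\kappa\gamma}$. This pair thus contributes to $2J$ at most
$$\log(1+\gamma)-\nu\log(1+\kappa\gamma)\le\log\frac{1+\gamma}{1+\nu\kappa\gamma}\le\left[\log\frac1{\nu\kappa}\right]^+.$$

In the other direction, data processing gives $J\ge\nu I(\mathbf v;\mathbf y_2)-(\nu-1)I(\mathbf v;\mathbf y_1)$. Put $\kappa_n'=1-\rho_n'^2$. By (13), a linear estimate of $v_n$ from $y_{2n}$ has mean squared error $1+\kappa_n'\gamma_n+o(1)$. Since $\mathbf v$ has independent Gaussian entries,
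$$2J\ge\sum_n\left[\log(1+\gamma_n)-\nu\log(1+\kappa_n'\gamma_n)\right]-o(K).$$
Choose $\gamma_n$ to be the better of $0$ and $1/(\nu\kappa_n')$. The $n$-th term is then at least $[\log\frac1{\nu\kappa_n'}-1]^+$.

At level $c$ we have $\frac12\log(1/\kappa)=\log\cosh c\in[c-\log2,c]$. For $t\ge6/5$, take $\nu=e^{2(t-6/5)}$. Since $\log2+\frac12<\frac65$, the two bounds on $J$ give
$$R\sum_j[c_j'-t]^+\le\sum_i[c_i+6/5-t]^+.$$
For $0\le t<6/5$, the same inequality follows from (14). This completes the proof of Result 1. $\blacksquare$

Estimate (13) also shows that the common-information bound is not always attained.

**Proposition 3:** *For scalar Gaussian pairs with source correlation $\rho$ and target correlation $\rho'$ satisfying $\rho^2<\rho'\le\rho<1$, the simulation rate is exactly one.*

*Proof:* Lowering the level achieves rate one. Suppose $N>K$. Then some unit vector $\mathbf e\in\mathbb R^N$ satisfies $\mathbb E\{(\mathbf e^{\mathsf T}\mathbf y_1)\mathbf x_1\}=\mathbf 0$. The function $\mathbb E\{\mathbf e^{\mathsf T}\mathbf y_1|\mathbf x_1\}$ has no Hermite component of degree zero or one. Conditioning on $\mathbf x_2$ multiplies the component of degree $k$ by $\rho^k$. The left side of (13) is therefore at most $\rho^2$, while the right side tends to $\rho'$. This is a contradiction. $\blacksquare$

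As $\rho'\downarrow\rho^2$, the loss $c-R(P\to Q)\,c'$ tends to $\frac12\log\frac{(1+\rho)^2}{1+\rho^2}$. This approaches $\frac12\log2$ as $\rho\uparrow1$.

### C. Proof of Result 2

Let $H_0=c$ for the Gaussian source and $H_0=\log2$ for the binary source. We use two facts about finite alphabets: the infimum defining $C$ is attained by a finite $w$, and $C$ is continuous in the law [1], [25].

*Converse.* Take $\mathbf w$ as in Section V-B for the Gaussian source, and $\mathbf w=\mathbf x_1$ for the binary source. By continuity of entropy in TV, the joint entropy of the outputs and the sum of the entropies of the $N$ pairs differ by $o(N)$. Hence
$$KH_0\ge I(\mathbf y_1,\mathbf y_2;\mathbf w)\ge\sum_nI(y_{1n},y_{2n};\mathbf w)-o(N)\ge NC(Q)-o(N).$$

*A test channel with output law exactly $Q$.* Fix $0<\delta<1$, and let $Q_1,Q_2$ be the marginals of $Q$. Because $Q$ has full support,
$$Q^\tau=\frac{Q-\tau\,Q_1\times Q_2}{1-\tau}$$
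is a law for small $\tau>0$. Redrawing its first symbol from $Q_1$ with probability $\tau$ turns it into $Q$. We apply this redrawing to an optimal Wyner decomposition of $Q^\tau$. For small $\tau$, this gives a finite $w$ with a positive distribution $\boldsymbol\pi$, and stochastic matrices $\mathbf A$ and $\mathbf B$, such that
$$Q=\mathbf A^{\mathsf T}\operatorname{diag}(\boldsymbol\pi)\mathbf B,\qquad I(y_1,y_2;w)\le C(Q)+\delta,$$
and all entries of $\mathbf A$ are positive.

Partition $\mathbb R$ into intervals whose standard Gaussian masses are given by $\boldsymbol\pi$. Quantize a standard pair of correlation $r_0$ with this partition. The labels $(w_1,w_2)$ have a symmetric joint matrix $\mathbf M$ with marginals $\boldsymbol\pi$, and $\mathbf M\to\operatorname{diag}(\boldsymbol\pi)$ as $r_0\uparrow1$. Set
$$\mathbf A_0=\mathbf M^{-1}\operatorname{diag}(\boldsymbol\pi)\mathbf A.$$
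The rows of $\mathbf A_0$ sum to one, $\mathbf A_0\to\mathbf A$, and $\mathbf A_0^{\mathsf T}\mathbf M\mathbf B=Q$. We fix $r_0<1$ so close to one that $\mathbf A_0$ is stochastic, and that applying $\mathbf A_0$ and $\mathbf B$ to the labels gives $I(y_1,y_2;w_1,w_2)\le C(Q)+2\delta$.

Choose $0<\epsilon\le1/10$ with $5\epsilon<(1-r_0)/(1+r_0)$. For $\rho$ near one, use a single block of degree $\lambda=\lfloor\epsilon/\eta\rfloor$. Lemma 1 gives $r_0<r\le\rho^\lambda$. Since $\rho^\lambda\to e^{-2\epsilon}$, the factor $1/(1-r)$ stays bounded as $\rho\uparrow1$.

The test channel adds private noise and rescales, lowering the correlation from $r$ to $r_0$. It then quantizes and applies $\mathbf A_0$ and $\mathbf B$. Its nominal law is $Q$, and $I\le C(Q)+2\delta$ by data processing.

*The rate.* Let $N/K\to(1-\delta)H_0/(C(Q)+2\delta)$. With Lemma 2(b) and (6), condition (9) follows from
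$$(1-\delta)H_0\min\left\{1,\frac{6x^\lambda}{1-r}\right\}<\Lambda(x),\qquad0<x\le1.\tag{15}$$
Define $x_\star$ by $\Lambda(x_\star)=(1-\delta)H_0$. Then (15) is immediate for $x>x_\star$. For $x\le x_\star$, it follows from $\Lambda(x)\ge x^2/2$ once $H_0x_\star^{\lambda-2}$ is small enough.

For the binary source, $x_\star<1$ is fixed and $\lambda\to\infty$, so this quantity vanishes. For the Gaussian source, $x_\star^2=1-\eta^{1-\delta}$, and
$$H_0x_\star^{\lambda-2}\le c\,\exp\left\{-\tfrac12(\lambda-2)\eta^{1-\delta}\right\}\to0,$$
because $\lambda\eta^{1-\delta}\sim\epsilon e^{2\delta c}$. Proposition 1 thus applies for every fixed $\rho$ sufficiently close to one. Letting $\delta\downarrow0$ completes the proof. $\blacksquare$

## VI. Conclusions

A strictly nonlinear Gaussian random field can hide its input while preserving the correlation between two nearby inputs. This allows strong Gaussian correlation to be split and redistributed among modes with no communication, at a cost of at most three nats per source mode. Up to a bounded shift of the levels, weak majorization is the only constraint. The same fields recover Wyner's rate for finite targets of full support from nearly perfect Gaussian or binary common randomness.

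The exact rate at a fixed correlation remains open in general. For scalar Gaussian pairs, the smallest constant that can replace $3$ in (2) lies between $\frac12\log2$ and $3$. A sharp version of Proposition 1 would be a first step toward determining it.
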